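# Funnel control without vector relative degree for differential-algebraic systems with a smooth stable inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking with prescribed transient behavior for smooth finite-dimensional nonlinear systems with as many inputs as outputs. Differential-algebraic systems of any index are included if they have a global state space representation. We assume that the input of this representation is a smooth function of time, the state and finitely many output derivatives, and that the state is bounded whenever these derivatives are. We construct one switching controller that keeps the tracking error of every such system in a prescribed funnel, with bounded signals. It needs only the number of inputs, an upper bound for the orders of differentiation, and exact measurements of finitely many error derivatives. No relative degree, constant rank, sign or growth condition is imposed. Under an additional triangular sign condition, a smooth decentralized controller without switching or identification suffices. Every regular square linear system with asymptotically stable zero dynamics satisfies this condition after a signed permutation of its inputs.

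**Keywords** adaptive control · differential-algebraic equations · funnel control · system inversion

**Mathematics Subject Classification** 34A09 · 93C10 · 93C35 · 93C40

## 1 Introduction

A funnel controller keeps the tracking error of an unknown system within a prescribed time-varying bound [10, 4]. Apart from results that exploit passivity, such as [6], the model-free multivariable funnel controllers known to us presuppose some form of relative degree. For differential-algebraic equations (DAEs), Berger, Lê and Reis [5] unified these assumptions in the *truncated vector relative degree*, which is read off from the inverse system. They also observed that an invertible system need not have one. This raises the question whether funnel control needs a relative degree at all, or only a stable inverse.

We show that, for smooth square systems, a smooth stable inverse and a bound on its order suffice (Theorem 4.2). The directions in which the input acts may be unknown and state-dependent, and the ranks in the inversion algorithm may jump. The proof rests on a substitute for the high-frequency gain matrix (Theorem 3.5). This larger matrix is in general singular, but it always has a smooth generalized inverse.

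For systems with a triangular sign structure we give a second controller, which consists of one smooth scalar differential equation per channel (Theorem 4.3). For regular, stabilizable, square linear DAEs, either design applies exactly when tracking with bounded state is possible with full knowledge of the system; the second may require a signed permutation of the inputs (Corollary 4.4).

Nonlinear systems without vector relative degree are usually treated by the inversion algorithm [18]. Our stability assumption is a bounded-input, bounded-state version of the minimum phase notion of Liberzon, Morse and Sontag [12]. Wang, Isidori, Marconi and Su [19] stabilize a class of invertible systems by output feedback, under structural conditions on their normal form. Liu [13] obtains exact tracking after a prescribed time, for a known plant with measured state and a globally regular inversion algorithm. Here the plant is unknown, its state is not measured, and the algorithm need not be regular.

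Several tools are borrowed. Increasing a gain at error thresholds goes back to Miller and Davison [16], who treated linear single-input plants of unknown relative degree. Alternating estimation and control phases were used by Miller [15]. Invertibility tests by Jacobians of output derivatives are classical at generic points [8]. The second controller combines the recursion of [3], barrier cascades as in [1, 17], and sequential loop closing [14].

Our assumptions are in some respects stronger than those of [5]. The data must be smooth and the state finite-dimensional, and more output derivatives are measured. Measurement noise is not treated.

### 1.1 Nomenclature

We write $D=\frac{d}{dt}$ and $y^{[k]}=(y,\dot y,\dots,y^{(k)})$. The Euclidean norm and its induced norm are denoted by $|\cdot|$. The degree of a rational function is the degree of its numerator minus that of its denominator. The set $\mathcal Y$ consists of all bounded $C^\infty$ functions $\mathbb R_{\ge0}\to\mathbb R^m$ whose derivatives are all bounded.

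## 2 Linear systems and their sequential representation

We first consider
$$\tfrac{d}{dt}E\xi=A\xi+Bu,\qquad y=C\xi,\tag{1}$$
with $E,A\in\mathbb R^{N\times N}$ and $B,C^\top\in\mathbb R^{N\times m}$. The system is *regular* if $\det(sE-A)\not\equiv0$, and then $G(s)=C(sE-A)^{-1}B$ is its transfer function. It is *stabilizable* if $[\lambda E-A,\,B]$ has rank $N$ whenever $\operatorname{Re}\lambda\ge0$.

### 2.1 Zero dynamics

By [2, Lem. 3.11], the zero dynamics of (1) are asymptotically stable if, and only if,
$$\det R(\lambda)\ne0\ \text{ for }\operatorname{Re}\lambda\ge0,\qquad R(s):=\begin{bmatrix}sE-A&-B\\ C&0\end{bmatrix}.\tag{2}$$
A standard argument shows that this condition cannot be avoided.

**Proposition 2.1.** *Let (1) be stabilizable. Assume that for every $y_{\rm ref}\in\mathcal Y$ vanishing near $0$ there is a solution with $E\xi(0)=0$, bounded $\xi$, and $|y-y_{\rm ref}|<1$. Then (2) holds.*

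*Proof.* Otherwise $(a^*,b^*)R(\lambda)=0$ for some $\operatorname{Re}\lambda\ge0$ and $(a,b)\neq0$. Stabilizability gives $b\ne0$. Since $\frac{d}{dt}a^*E\xi=\lambda a^*E\xi+b^*y$, we have
$$\mathrm e^{-\lambda T}a^*E\xi(T)=\int_0^T \mathrm e^{-\lambda t}b^*y(t)\,dt .$$
If $\operatorname{Re}\lambda>0$, then $|\int_0^\infty \mathrm e^{-\lambda t}b^*y_{\rm ref}\,dt|\le|b|/\operatorname{Re}\lambda$ for all such references. Scaling $y_{\rm ref}$ gives a contradiction.

If $\operatorname{Re}\lambda=0$, then $\limsup_{T\to\infty}T^{-1}|\int_0^T\mathrm e^{-\lambda t}b^*y_{\rm ref}\,dt|\le|b|$. By scaling, this mean vanishes for all real references, and hence for complex ones. But it equals $|b|^2$ if $y_{\rm ref}(t)=\mathrm e^{\lambda t}b$ for $t\ge1$. ∎

### 2.2 A representation without vector relative degree

**Theorem 2.2.** *Let (1) be regular and satisfy (2), and set $n=(m+2)N$.*

(i) *After a signed permutation of the inputs, all leading principal minors of $G(\lambda)$ are positive for large real $\lambda$.*

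(ii) *Suppose that they are positive, and set $w_i=u_i^{(iN)}$. The solutions of (1) with $w\in C^n$ are described by a system $\dot x=\mathcal Ax+\mathcal Bw$, $y=\mathcal Cx$, $\xi=\mathcal Sx$, whose state contains $u_i^{(j)}$ for $j<iN$. They satisfy*
$$y_i^{(r_i)}=c_ix+\sum_{l<i}p_{il}(D)y_l+\sum_{l\ge i}\gamma_{il}w_l,\qquad i=1,\dots,m,\tag{3}$$
*with $0\le r_i\le n$, polynomials $p_{il}$ of degree at most $n$, and $\gamma_{ii}>0$. If $y^{[n]}$ is bounded, then so is $x$.*

*Proof.* Each minor of $G$ is a minor of $R$ divided by $\det(sE-A)$. In particular $G$ is invertible. Gaussian elimination with column exchanges makes the leading principal minors nonzero, and sign changes of the columns give (i).

The Weierstraß form [9] splits (1) into $\dot\xi_1=A_1\xi_1+B_1u$ and $\xi_2=\sum_{j<N}B_{2,j}u^{(j)}$. Let $x$ consist of $\xi_1$ and the $u_i^{(j)}$, $j<iN$. This gives the asserted system, with the strictly proper transfer function $\tilde G=G\operatorname{diag}(s^{-iN})$.

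Factor $G=L\operatorname{diag}(d_i)U$ with $L$ unit lower and $U$ unit upper triangular. The $d_i$ and the entries of $L^{-1}$ and $U$ are, up to sign, quotients of minors of $G$. Hence they are quotients of polynomials of degree at most $N$. Therefore $r_i:=iN-\deg d_i$ lies in $[0,(m+1)N]$, and $\operatorname{diag}(s^{r_i})L^{-1}\tilde G$ is proper. Its limit $\Gamma=(\gamma_{il})$ at infinity is upper triangular with positive diagonal.

Let $P$ be the polynomial part of $\operatorname{diag}(s^{r_i})L^{-1}$. It is lower triangular, with diagonal entries $s^{r_i}$ and degree at most $n$. Since $\tilde G$ is strictly proper, $P\tilde G$ also tends to $\Gamma$. Now $y^{(j)}=\mathcal C\mathcal A^jx+Q_j(D)w$, where $Q_j$ is the polynomial part of $s^j\tilde G$. So $P(D)y-\Gamma w$ is a linear function of $x$, which is (3).

Finally, $\det R(D)\,(\xi,u)^{(j)}=D^j\operatorname{adj}R(D)\,(0,y)$. For $j\le mN$ the right-hand side involves only $y^{[n]}$. If that is bounded, then $(\xi,u)^{(j)}$ is bounded by (2), and so is $x$. ∎

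**Remark 2.3.** If (2) holds but (1) is not regular, apply the feedback $u=-\kappa y+\tilde u$, which preserves (2). The determinant $\det(sE-A+\kappa BC)$ has degree $m$ in $\kappa$, with leading coefficient $\det R(s)$. So the new system is regular for all but at most $m$ values of $\kappa$. Unlike the controllers below, this preliminary feedback may be an algebraic loop.

## 3 Nonlinear systems with a stable inverse

### 3.1 System class

**Definition 3.1.** A $C^\infty$ function on $\mathbb R_{\ge0}\times\mathbb R^k$ is *admissible* if it and each of its partial derivatives are bounded on $\mathbb R_{\ge0}\times K$ for every compact set $K$.

We consider systems with $m$ inputs and $m$ outputs of the form
$$\dot x=f(t,x,w),\qquad y=h(t,x,w),\qquad w_i=u_i^{(\nu_i)},\quad i=1,\dots,m,\tag{4}$$
where $f$ and $h$ are admissible and $x$ contains $u_i^{(j)}$ for $j<\nu_i$. The dependence on $t$ accounts for smooth disturbances.

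For an ordinary differential equation, all $\nu_i$ are zero. For a DAE, (4) is the representation left after solving the explicit and hidden constraints, and the eliminated variables are admissible functions of $(t,x,w)$. For nonlinear DAEs its global existence is an assumption. Neither $f$, $h$ nor the dimension of $x$ is known to the controller.

**Assumption 3.2.** For some integer $n\ge\max\{1,\nu_1,\dots,\nu_m\}$ the following hold.

(i) There is an admissible $H$ such that $w=H(t,x,y^{[n]})$ along every smooth solution of (4), for any initial time and state.

(ii) For every solution on an interval $[0,\omega)$, $\omega\le\infty$, with $w\in C^n$ and bounded $y^{[n]}$, the state $x$ is bounded.

**Definition 3.3.** Such a system is *sequential* if there are $r_i\in\{0,\dots,n\}$ and admissible functions $F_i$ such that, along all smooth solutions,
$$y_i^{(r_i)}=F_i\big(t,x,y_1^{[n]},\dots,y_{i-1}^{[n]},w_i,\dots,w_m\big),\qquad i=1,\dots,m,\tag{5}$$
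and $\gamma_i:=\partial F_i/\partial w_i$ has a positive lower bound on $\mathbb R_{\ge0}\times K$ for every compact set $K$.

Regard the $w^{(l)}$ and $y^{(l)}$ as independent variables and set
$$\mathcal D=\partial_t+f\,\partial_x+\sum_{l}w^{(l+1)}\partial_{w^{(l)}},\qquad
\mathcal D'=\partial_t+f(t,x,H)\,\partial_x+\sum_{l}y^{(l+1)}\partial_{y^{(l)}}.$$
With $h_k=\mathcal D^kh$ and $H_k=(\mathcal D')^kH$, smooth solutions satisfy
$$y^{(k)}=h_k(t,x,w^{[k]}),\qquad w^{(k)}=H_k(t,x,y^{[n+k]}).\tag{6}$$
Every point $(t,x,w^{[k]})$ lies on a smooth solution. So relations that hold along all smooth solutions are identities in these variables, and they also hold for inputs of sufficient finite smoothness.

**Remark 3.4.**

a) The systems in Theorem 2.2 (ii) satisfy Assumption 3.2 and are sequential. The function $H$ is obtained by solving (3) for $w$.

b) If $(y_1^{(r_1)},\dots,y_m^{(r_m)})^\top=a(t,x)+\Gamma(x)w$ with $r_i\le n$ and $\Gamma+\Gamma^\top>0$, then Gaussian elimination gives (5). So Definition 3.3 weakens the usual assumption of a vector relative degree with positive definite gain.

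c) The $\nu_i$ need not be known. Take $u^{(n)}$ as the new $w$, and append the lower derivatives of $u$ to the state. By (6), the new representation satisfies Assumption 3.2 with $2n$ in place of $n$.

### 3.2 A substitute for the gain matrix

We call a function *tame* if it is a polynomial in finitely many $w^{(l)}$, $l\ge1$, and $y^{(l)}$, $l>n$, whose coefficients are admissible functions of $(t,x,w,y^{[n]})$. By induction, $h_k$, $H_k$ and their partial derivatives are tame. Set $M=m(n+1)$ and
$$W=\big(w^{(n+1)},\dots,w^{(2n+1)}\big),\quad Y=\big(y^{(n+1)},\dots,y^{(2n+1)}\big),\quad \mathcal E=[0,\dots,0,I_m]^\top\in\mathbb R^{M\times m}.$$

**Theorem 3.5.** *Under Assumption 3.2 (i) there are tame functions $J,b$ of $(t,x,w^{[n]})$ and $J^-$ of $(t,x,w^{[n]},y^{[n]})$ such that, along all smooth solutions,*
$$Y=JW+b,\qquad JJ^-J=J,\qquad JJ^-\mathcal E=\mathcal E.\tag{7}$$

Thus a jump of $W$ can assign any value to $y^{(2n+1)}$ without changing $y^{[2n]}$.

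*Proof.* *Step 1: The affine relation.* In each monomial of $h_k$, the orders of the factors $w^{(l)}$ add up to at most $k$. For $k\le2n+1$, at most one factor therefore has order greater than $n$. This gives $Y=JW+b$.

*Step 2: The Jacobians.* Define infinite block matrices by
$$\mathbf G_{k,l}=\frac{\partial h_k}{\partial w^{(l)}},\qquad \mathbf H_{k,l}=\frac{\partial H_k}{\partial y^{(l)}},\qquad k,l\ge0 .$$
Then $\mathbf G_{k,l}=0$ for $l>k$ and $\mathbf H_{k,l}=0$ for $l>k+n$. Denote their diagonals by
$$g_j(l)=\mathbf G_{l+j,l}\quad(j\ge0,\ l\ge0),\qquad \eta_j(l)=\mathbf H_{l+j,l}\quad(j\ge-n,\ l\ge n).$$
We have the commutators $[\partial_{w^{(l)}},\mathcal D]=\partial_{w^{(l-1)}}$ for $l\ge1$ and $[\partial_{y^{(l)}},\mathcal D']=\partial_{y^{(l-1)}}$ for $l>n$. For these $l$, respectively,
$$g_j(l)-g_j(l-1)=\mathcal Dg_{j-1}(l),\qquad \eta_j(l)-\eta_j(l-1)=\mathcal D'\eta_{j-1}(l),$$
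where $g_{-1}=0$ and $\eta_{-n-1}=0$. By induction on $j$, both $g_j$ and $\eta_j$ are polynomials in $l$ on their stated ranges.

*Step 3: The left inverse is a right inverse.* Fix $(t,x,w^{[n]})$. Evaluate all Jacobians at $w^{(l)}=0$ for $l>n$ and at the corresponding values $y^{(l)}=h_l$. By (6) and the chain rule, $\mathbf H\mathbf G=I$. Thus
$$\sum_{i=0}^{j+n}\eta_{j-i}(\lambda+i)\,g_i(\lambda)=\delta_{j0}I_m,\qquad j\ge-n,\tag{8}$$
for all integers $\lambda\ge n$, and hence identically in $\lambda$.

Consider the formal Laurent series $\sum_{j\ge j_0}\sigma^jc_j(\lambda)$ with $c_j\in\mathbb R(\lambda)$, multiplied by the rule $c(\lambda)\sigma=\sigma c(\lambda+1)$. They form a division ring [11, §1]. Equation (8) says that the $m\times m$ matrices $\hat H=\sum\sigma^j\eta_j$ and $\hat G=\sum\sigma^jg_j$ over this ring satisfy $\hat H\hat G=I_m$. Hence $\hat G\hat H=I_m$, that is,
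$$\sum_{i=-n}^{j}g_{j-i}(\lambda+i)\,\eta_i(\lambda)=\delta_{j0}I_m .$$
Evaluation at integers $\lambda=l\ge n$ gives
$$(\mathbf G\mathbf H)_{k,l}=\delta_{kl}I_m\qquad\text{for }k\ge0,\ l\ge n.\tag{9}$$
For $k<l-n$ both sides vanish trivially.

*Step 4: Truncation.* Let $\mathcal I=\{n+1,\dots,2n+1\}$. Then $J=(\mathbf G_{k,l})_{k,l\in\mathcal I}$, and we set $J^-=(\mathbf H_{k,l})_{k,l\in\mathcal I}$. The values $y^{(l)}$, $l>n$, inserted in Step 3 are tame functions of $(t,x,w^{[n]})$, so $J^-$ is tame.

Block column $2n+1$ of $\mathbf H$ vanishes in the rows $k\le n$, and $\mathbf G$ is lower triangular. So (9) gives $JJ^-\mathcal E=\mathcal E$.

Let $a$ be a sequence supported in $\mathcal I$. Write $\mathbf Ga=a'+a''$, with $a'$ supported in $\mathcal I$ and $a''$ supported beyond $\mathcal I$. Then $\mathbf Ha'=a-\mathbf Ha''$ vanishes in the positions $k\le n$. By (9), $\mathbf G\mathbf Ha'=\mathbf Ga-a''=a'$. The rows of this equation with index in $\mathcal I$ read $JJ^-Ja=Ja$. ∎

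Since $JJ^-$ is a continuous projector onto $\operatorname{im}J$, the rank of $J$ is constant, even when the rank of $\partial\dot y/\partial w$ is not.

## 4 Funnel control

### 4.1 Control objective

Let $\Phi$ be the set of all $\varphi\in C^1(\mathbb R_{\ge0}\to\mathbb R)$ such that $\varphi$ and $\dot\varphi$ are bounded, $\varphi(t)>0$ for $t>0$, and $\liminf_{t\to\infty}\varphi(t)>0$. Given $\varphi\in\Phi$ and $y_{\rm ref}\in\mathcal Y$, the error $e=y-y_{\rm ref}$ is to satisfy
$$\sup_{t\ge0}\varphi(t)|e(t)|<1,\tag{10}$$
and all signals of the plant and the controller are to be bounded. If $\varphi(0)=0$, the initial error is unrestricted.

We exclude algebraic loops. With them the problem would degenerate: the formal feedback $w=\tilde w-y^{(n+1)}$ yields $y^{(n+1)}=\tilde w-H$, but in general it defines the input in terms of its own present derivatives.

### 4.2 Controller design

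**Controller A.** By Remark 3.4 c) we may assume that the $\nu_i$ are known, so that $u$ is obtained from $w$ by integration. The controller has the state $w^{[2n+1]}=(w^{[n]},W)$, which starts at zero. It obeys $w^{(2n+2)}=0$ except at *resets*, which overwrite $W$ only. Thus $w$ is piecewise polynomial and of class $C^n$.

Assume that $\varphi(0)|e(0)|<1$. Let $\chi$ be the Taylor polynomial of degree $n$ of $e$ at $0$, multiplied by a smooth cutoff with values in $[0,1]$ that equals one near $0$. If the support of the cutoff is small enough, there is $\varepsilon\in(0,1]$ with
$$\sup_t\varphi(t)|\chi(t)|+\varepsilon\sup_t\varphi(t)<1.\tag{11}$$
After this initialization, the only measured signal is the continuous function
$$v=(D+1)^n(e-\chi).$$

The controller runs in stages $\ell=1,2,\dots$, starting at $T_1=0$. Stage $\ell$ ends, even in the middle of a cycle, at the first time $T_{\ell+1}$ at which $|v|=\varepsilon(1-2^{-\ell})$. At time $T_\ell$, reset $W$ to zero and set
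$$k=\exp\big(\ell+|w^{[n]}(T_\ell)|\big),\qquad\tau=\exp(-k).$$

A *reading* is the vector of backward difference quotients of $v$ of orders $1,\dots,n+1$, with step size $\tau^3/(n+1)$. It approximates $V=(\dot v,\dots,v^{(n+1)})$. The map
$$\Pi_k(v_0;v_1,\dots,v_{n+1})=\Big(v_1,\dots,v_n,\ -\sum_{j=0}^n\tbinom{n+1}{j}k^{n+1-j}v_j\Big)$$
corrects the last block of $V$ so that $(D+k)^{n+1}v=0$. During the stage, the following cycle is repeated.

> **(C1)** Wait for time $\tau$, take a reading $\hat V$, and set $\hat V^*=\Pi_k(v;\hat V)$.
>
> **(C2)** For $j=0,\dots,M$, reset $W$ to $\mathbf e_j$, wait for time $\tau^3$, and take a reading $\hat V_j$. Here $\mathbf e_0=0$ and $\mathbf e_1,\dots,\mathbf e_M$ are the unit vectors. Set $\hat b=\hat V_0$ and $\hat J=[\hat V_1-\hat V_0,\dots,\hat V_M-\hat V_0]$.
>
> **(C3)** Reset $W$ to the minimizer $\hat W$ of $Q(W)=|\hat JW+\hat b-\hat V^*|^2+\tau^4|W|^2$.

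**Controller B.** Let $\alpha(\theta)=\theta/(1-\theta^2)$ for $|\theta|<1$. Choose $\varphi_1,\dots,\varphi_m\in\Phi$ and set
$$p_i=n+(m-i)(n+1),\qquad q=p_1+n .$$
Channel $i$ has the state $u_i^{[q]}$ and is governed by
$$\boxed{\begin{aligned}
\theta_{ij}&=\varphi_i\,e_i^{(j)}+\alpha(\theta_{i,j-1}),&& j=0,\dots,p_i,&&\theta_{i,-1}=0,\\
\zeta_{ij}&=u_i^{(j)}+\alpha(\zeta_{i,j-1}),&& j=0,\dots,q,&&\zeta_{i,-1}=\theta_{i,p_i},\\
u_i^{(q+1)}&=-\alpha(\zeta_{iq}).
\end{aligned}}\tag{12}$$

**Remark 4.1.**

a) Controller A uses only $e^{[n]}$, which is not affected by resets. In (12), the measured derivatives are functions of $t$, $x$ and $u^{[q]}$, by (6). So neither controller creates an algebraic loop.

b) Controller B is decentralized and uses neither the $r_i$ nor the $\nu_i$.

c) The orders and the rules for $k$ and $\tau$ are chosen to keep the proofs short. They are not tuned for applications.

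### 4.3 Feasibility of funnel control

**Theorem 4.2.** *Let (4) satisfy Assumption 3.2, and let $y_{\rm ref}\in\mathcal Y$ and $\varphi\in\Phi$. For every initial state with $\varphi(0)|e(0)|<1$, the closed loop with Controller A has a unique solution on $\mathbb R_{\ge0}$, and*

1. *only finitely many stages occur;*
2. *$x$, $u$ and $w^{[2n+1]}$ are bounded;*
3. *the error satisfies (10).*

*Proof.* *Step 1: Existence and a priori bounds.* By construction, $|v|<\varepsilon$ as long as the solution exists, and $(e-\chi)^{[n]}(0)=0$. The filter $(D+1)^{-1}$ has gain one in the supremum norm. Hence
$$|(D+1)^j(e-\chi)|\le\varepsilon,\qquad j=0,\dots,n.\tag{13}$$
So $y^{[n]}$ is bounded, and by Assumption 3.2 so are $x$ and $w$. In particular, the solution cannot escape within a stage.

The solution is therefore uniquely defined on $[0,\omega)$, where $\omega=\sup T_\ell$ if there are infinitely many stages, and $\omega=\infty$ otherwise. The same argument shows that $(x,w,y^{[n]})$ is bounded on all of $[0,\omega)$.

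*Step 2: Polynomial estimates.* We have $V=\mathcal TY+\dots$, where $\mathcal T$ is constant and block unit lower triangular. The omitted terms are linear in $y^{[n]}$ and in derivatives of $y_{\rm ref}+\chi$. Note that $\mathcal T\mathcal E=\mathcal E$. Replace $J,J^-$ by $\mathcal TJ,\ J^-\mathcal T^{-1}$, and adapt $b$. Theorem 3.5 then gives
$$V=JW+b,\qquad JJ^-J=J,\qquad JJ^-\mathcal E=\mathcal E,\tag{14}$$
with $J$ and $b$ continuous in time. By Step 1, tameness and (6), there are $c,a\ge1$ such that
$$\begin{aligned}
|J|+|J^-|+|b|&\le c\,(1+|w^{[n]}|)^a,\\
|w^{[n]}|&\le c\,(1+|v^{[n]}|)^a,\\
|\dot J|+|\dot b|+|v^{[n+2]}|&\le c\,(1+|w^{[2n+1]}|)^a .
\end{aligned}\tag{15}$$
These estimates hold between resets and for one-sided limits. The second uses that $y^{[2n]}$ is bounded linearly in terms of $v^{[n]}$ and bounded signals.

Within a stage, put $z_j=(1+D/k)^jv$ for $j=0,\dots,n+1$. Between resets,
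$$\dot z_j=k(z_{j+1}-z_j),\qquad j=0,\dots,n.\tag{16}$$
Define $V^*=\Pi_k(v;V)$ and $W^*=J^-(V^*-b)$. Since $V^*-V\in\operatorname{im}\mathcal E$, (14) yields
$$JW^*+b=V^*.\tag{17}$$
If $|z_j|\le1$ for all $j\le n$, then $|v^{(j)}|\le(2k)^j$ for $j\le n$. Moreover, $V^*$ depends only on $k$ and $v^{[n]}$. By (15) there are thus $c_0,a_0\ge1$, independent of the stage, such that
$$|z_0|,\dots,|z_n|\le1\quad\Longrightarrow\quad|(w^{[n]},W^*)|\le\Lambda:=c_0k^{a_0}.\tag{18}$$

*Step 3: An invariant.* Seeking a contradiction, assume that every stage ends. For stage $\ell$ set
$$\varrho=\frac{\varepsilon2^{-\ell}}{n+4},\qquad\beta_j=\varepsilon(1-2^{1-\ell})+(n+2-j)\varrho .$$
Then $\beta_0=\varepsilon(1-2^{-\ell})-2\varrho$. We claim that, for large $\ell$, the right limits at the start of every cycle satisfy
$$|w^{[2n+1]}|\le\Lambda+1,\qquad|z_j|\le\beta_j,\quad j=0,\dots,n+1.\tag{19}$$

At $T_\ell$ we have $W=0$ and $|w^{[n]}|\le k\le\Lambda$. Furthermore $|v|=\varepsilon(1-2^{1-\ell})$ and $V=b$. By (15) and the choice of $k$,
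$$|z_j-v|\le2^{n+1}|b|/k\le c_1\exp(-\ell),$$
with $c_1$ independent of $\ell$. This is at most $\varrho$ for large $\ell$. So (19) holds for the first cycle.

*Step 4: One cycle.* Suppose that (19) holds at the start $t_0$ of a cycle. In this step, $O(\tau^j)$ denotes a quantity bounded by $c'k^{a'}\tau^j$, with $c',a'$ independent of the stage and the cycle. We have $k\ge\exp(\ell)$, $\tau=\exp(-k)$ and $k\varrho\ge\varepsilon/(n+4)$. For large $\ell$, each of the finitely many terms $O(\tau)$ below is therefore at most $\varrho$, and each term $O(\tau^2)$ is at most $k\tau\varrho/2$.

By (19), $w^{[2n+1]}=O(1)$ during (C1) and (C2). By (15), the same holds for $J$, $b$, $\dot J$, $\dot b$ and $v^{[n+2]}$. Hence $|v|\le\beta_0+O(\tau)<\varepsilon(1-2^{-\ell})$, and the stage does not end during this cycle.

Let $t_1=t_0+\tau$. By (16) and Taylor's formula,
$$z_j(t_1-)=(1-k\tau)z_j(t_0)+k\tau z_{j+1}(t_0)+O(\tau^2),\qquad j\le n .$$
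Since $k\tau\le1$ and $\beta_{j+1}=\beta_j-\varrho$, we obtain
$$|z_j(t_1-)|\le\beta_j-\tfrac12k\tau\varrho,\qquad j\le n.\tag{20}$$
From now on $V^*$ and $W^*$ denote the left limits at $t_1$. By (20), the bound (18) applies to them.

Each reading uses an interval of length $\tau^3$ without interior resets, so its error is $O(\tau^3)$. During (C2), $J$ and $b$ change by $O(\tau^3)$, and so does $W$ between two resets. Therefore
$$\hat V^*=V^*+O(\tau^3),\qquad\hat J=J(t_1)+O(\tau^3),\qquad\hat b=b(t_1)+O(\tau^3).$$
By (17), $Q(\hat W)\le Q(W^*)\le\tau^4|W^*|^2+O(\tau^6)$. Consequently
$$|\hat W|^2\le|W^*|^2+O(\tau^2),\qquad\hat J\hat W+\hat b-\hat V^*=O(\tau^2).$$

The next cycle starts at $t_2=t_1+(M+1)\tau^3$. On $[t_1,t_2]$, the functions $v$ and $w^{[n]}$ change by $O(\tau^3)$. With (18) and (14) we get
$$|w^{[2n+1]}(t_2+)|\le\Lambda+O(\tau),\qquad V(t_2+)=V^*+O(\tau^2).$$
By the definition of $\Pi_k$, this gives $z_{n+1}(t_2+)=O(\tau^2)$ and $z_j(t_2+)=z_j(t_1-)+O(\tau^2)$ for $j\le n$. In view of (20), the invariant (19) holds at $t_2$.

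By induction over the cycles, a stage with sufficiently large $\ell$ never ends. This contradiction proves assertion 1 and $\omega=\infty$.

*Step 5: Conclusion.* In the last stage, $k$ and $\tau$ are fixed and $|v|<\varepsilon$, so the readings are bounded. Since $\tau^4|\hat W|^2\le Q(0)$, the function $W$ is bounded. Thus $w$ and $w^{(n+1)}$ are bounded, and the Landau–Kolmogorov inequality bounds the derivatives between them. Together with Step 1 this proves assertion 2. Assertion 3 follows from (11) and (13). ∎

For sequential systems, neither resets nor identification are needed.

**Theorem 4.3.** *Let (4) satisfy Assumption 3.2 and be sequential. Let $y_{\rm ref}\in\mathcal Y$ and $\varphi_1,\dots,\varphi_m\in\Phi$. Assume that all $\theta_{ij}(0)$ and $\zeta_{ij}(0)$ lie in $(-1,1)$; this is automatic if all $\varphi_i(0)=0$ and $u^{[q]}(0)=0$. Then the closed loop (4), (12) has a unique solution on $\mathbb R_{\ge0}$, and*

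1. *$x$, $u^{[q+1]}$ and all $\alpha(\theta_{ij})$, $\alpha(\zeta_{ij})$ are bounded;*
2. *$\sup_{t\ge0}\varphi_i(t)|e_i(t)|<1$ for $i=1,\dots,m$.*

The choice $\varphi_i=\sqrt m\,\varphi$ gives (10).

*Proof.* *Step 1: Preliminaries.* By Remark 4.1 a), the closed loop is an ordinary differential equation with $C^1$ right-hand side. Its domain is the relatively open set on which all $\theta_{ij},\zeta_{ij}$ lie in $(-1,1)$. Let $[0,\omega)$ be the maximal interval of existence. In this proof, $O(1)$ denotes a function that is bounded on $[0,\omega)$.

We use the following fact for $C^1$ functions $\theta$ with values in $(-1,1)$:
$$\dot\theta=-g\,\alpha(\theta)+O(1),\quad 1\le g=O(1)\qquad\Longrightarrow\qquad\alpha(\theta),\ \alpha'(\theta),\ \dot\theta=O(1).\tag{21}$$
Indeed, $|\theta|$ decreases whenever $|\alpha(\theta)|$ exceeds the bound on the remainder term.

*Step 2: The error variables.* Fix a channel and omit its index. Suppose that $\alpha(\theta_{j-1})$ and $\dot\theta_{j-1}$ are bounded, which is trivial for $j=0$. Then $\varphi e^{(j)}$ is bounded. So is $e^{(j)}$, since it is continuous at $0$ and $1/\varphi$ is bounded on $[t_*,\infty)$ for each $t_*>0$. For $j<p$,
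$$\dot\theta_j=-\alpha(\theta_j)+\theta_{j+1}+\dot\varphi\,e^{(j)}+\alpha'(\theta_{j-1})\dot\theta_{j-1},$$
so (21) continues the induction.

Hence $y_i^{[p_i]}$ is bounded for every $i$, and
$$\dot\theta_{i,p_i}=\varphi_i\,y_i^{(p_i+1)}+O(1).\tag{22}$$
Since $p_i\ge n$, Assumption 3.2 shows that $x$ and $w$ are bounded. All arguments of the $F_i$ are then bounded. So each $\gamma_i$ lies between two positive constants.

*Step 3: Decoupling.* We prove, for $i=m,m-1,\dots,1$, that $u_i^{[q+1]}$ is bounded. Assume this for all channels $l>i$, and set $\mu=p_i-r_i\ge0$. Then $w_l^{[\mu+1]}$ is bounded for $l>i$, because $\nu_l+\mu\le q$. Also $y_l^{[n+\mu+1]}$ is bounded for $l<i$, because $n+\mu+1\le p_l$.

Let $1\le j\le\mu+1$, and suppose that $w^{[j-1]}$ is bounded, which holds for $j=1$. Then $x^{[j]}$ is bounded by (4). Differentiating (5) $j$ times gives
$$y_l^{(r_l+j)}=\gamma_l\,w_l^{(j)}+\sum_{l<l'\le i}\frac{\partial F_l}{\partial w_{l'}}\,w_{l'}^{(j)}+O(1),\qquad l\le i.\tag{23}$$
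For $j\le\mu$ the left-hand sides are bounded. Solving (23) in the order $l=i,\dots,1$ shows that $w^{(j)}$ is bounded. By induction, $w^{[\mu]}$ is bounded.

Set $\rho=\nu_i+\mu\le q$. Using (23) with $j=\mu+1$ and $l=i$, together with (22), we find
$$u_i^{[\rho]}=O(1),\qquad\dot\zeta_{i,-1}=\varphi_i\gamma_i\,u_i^{(\rho+1)}+O(1).\tag{24}$$

*Step 4: The input variables.* Omit the index $i$ and set $\zeta_{q+1}=0$. For $0\le j\le\rho$, the function $\alpha(\zeta_{j-1})=\zeta_j-u^{(j)}$ is bounded by (24), and hence so is $\alpha'(\zeta_{j-1})$. We have
$$\dot\zeta_j=u^{(j+1)}+\alpha'(\zeta_{j-1})\dot\zeta_{j-1},\qquad u^{(j+1)}=\zeta_{j+1}-\alpha(\zeta_j),\qquad j=0,\dots,q.\tag{25}$$
Insert (24) into (25) successively for $j=0,\dots,\rho$. This gives
$$\dot\zeta_\rho=g\,u^{(\rho+1)}+O(1)=-g\,\alpha(\zeta_\rho)+O(1),\qquad g=1+\varphi\gamma\prod_{j=-1}^{\rho-1}\alpha'(\zeta_j).$$
Here $1\le g=O(1)$, so (21) bounds $\alpha(\zeta_\rho)$ and $\dot\zeta_\rho$.

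For $j=\rho+1,\dots,q$ in turn, (25) now reads $\dot\zeta_j=-\alpha(\zeta_j)+O(1)$, and (21) applies again. Hence all $\alpha(\zeta_j)$ and $u^{[q+1]}$ are bounded. This completes the induction over $i$.

*Step 5: Conclusion.* The state is bounded, and all $\theta_{ij},\zeta_{ij}$ stay in a compact subset of $(-1,1)$. Therefore $\omega=\infty$. Assertion 2 follows from $\theta_{i0}=\varphi_ie_i$. ∎

**Corollary 4.4.** *Let (1) be regular and stabilizable, and set $n_0=(m+2)N$. The following are equivalent.*

(a) *The tracking property in Proposition 2.1 holds.*

(b) *The zero dynamics are asymptotically stable.*

(c) *The conclusions of Theorem 4.2 hold for Controller A with $\nu_i=n_0$ and $n=2n_0$.*

(d) *After some signed permutation of the inputs, the conclusions of Theorem 4.3 hold for Controller B with $n=n_0$.*

*Proof.* Proposition 2.1 shows that (a) implies (b). By Theorem 2.2, Remark 3.4 and Theorems 4.2 and 4.3, statement (b) implies (c) and (d). For (c), note that Assumption 3.2 is invariant under signed permutations of the inputs. Each of (c) and (d) implies (a): take zero initial values and $\varphi\equiv1$ or $\varphi_i\equiv\sqrt m$, respectively. ∎

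## 5 Examples

Consider the index-two DAE
$$\begin{aligned}
\dot\xi_1&=a_1+\xi_4+\xi_5+a_3u_2,&\qquad \dot\xi_2-\delta\,\dot\xi_1&=\xi_3,&\qquad\dot\xi_3&=a_2+u_2,\\
\dot\xi_4&=\xi_5,&0&=\xi_4-u_1,&y&=(\xi_1,\xi_2).
\end{aligned}$$
Here $a_1,a_2,a_3$ are unknown admissible functions of $(t,\xi_1,\xi_2,\xi_3)$, and $\delta$ is an unknown admissible function of $(t,y)$.

Already for $a_1=a_2=a_3=0$ and constant $\delta\ne0$, there is no truncated vector relative degree in the sense of [5]. Indeed,
$$G(s)^{-1}=\begin{bmatrix}s/(s+1)&0\\-\delta s^2&s^2\end{bmatrix}$$
has column degrees $(2,2)$ and a singular leading column coefficient matrix.

The system has the form (4) with $x=(\xi_1,\dots,\xi_4)$ and $w=(\dot u_1,u_2)$. It satisfies
$$\dot y_1=a_1+\xi_4+w_1+a_3w_2,\qquad\ddot y_2=a_2+w_2+\delta\ddot y_1+\dot\delta\,\dot y_1 .$$
The total derivative $\dot\delta$ is a function of $(t,x,\dot y_1)$. These equations give (5) and Assumption 3.2 (i) with $n=2$.

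If $y^{[2]}$ is bounded, then so are $\xi_3=\dot y_2-\delta\dot y_1$, $w_2$ and $\dot\xi_4+\xi_4$, and hence $\xi_4$. So Assumption 3.2 (ii) holds too. Controller B with $(p_1,p_2,q)=(5,2,7)$ therefore works for all choices of $a_1,a_2,a_3$ and $\delta$.

As a second example, consider the mechanical system
$$\ddot\eta=a(t,\eta,\dot\eta)+\Gamma(\eta)u,\qquad y=\Psi\big(\eta_1+\delta(\eta_2)\dot\eta_2,\ \eta_2\big),\qquad\eta(t)\in\mathbb R^2 .$$
Here $a$ is admissible, $\Gamma$ is smooth and pointwise invertible, and $\Psi$ is a diffeomorphism of $\mathbb R^2$. The smooth function $\delta$ has zeros but does not vanish identically. All four are unknown.

The rank of $\partial\dot y/\partial u$ is zero where $\delta=0$ and one elsewhere. So no change of input or output coordinates produces a global vector relative degree. The controllers of [5, 7] do not apply, and the constant rank assumption of [13] fails at its first step.

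On the other hand, with $\tilde y=\Psi^{-1}(y)$ we have $\eta_2=\tilde y_2$ and $\eta_1=\tilde y_1-\delta(\tilde y_2)\dot{\tilde y}_2$. Hence $(\eta,\dot\eta)$ is a smooth function of $y^{[2]}$, and $u$ is an admissible function of $(t,y^{[3]})$. Assumption 3.2 holds with $n=3$, and Controller A achieves (10) for every system of this family.
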